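\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\RP}[1]{\mathcal R_P(#1)}
\newcommand{\VCL}{\mathrm{VCL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\begin{document}
\title{Best-Case Empirical Risk Minimization in Universal Learning over General Input Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many hypothesis classes of infinite VC dimension can be learned quickly from realizable data if the constants in the learning rate may depend on the distribution. The known optimal methods predict with functions outside the class, whereas the worst empirical risk minimizer (ERM) over such a class is arbitrarily slow. How fast the \emph{best} ERM learns was left open by Hanneke and Xu. We show that whenever a measurable class on a Polish space can be learned at any rate by any method, some deterministic ERM learns it at rate $\ln(n)/n$. The leading constant is at most proportional to the VCL dimension, and the rate improves to $1/n$ if the class can be learned exponentially fast. None of these bounds can be improved in general. Moreover, we exhibit a Borel class for which an exponentially fast ERM exists if and only if every real number is constructible. Hence, on uncountable spaces, the exact rate of the best ERM cannot be characterized by the kind of conditions that describe the optimal method and the worst ERM.
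\end{abstract}

\section{Introduction}

In the PAC model of binary classification it hardly matters which empirical risk minimizer (ERM) is used. For classes of finite VC dimension every ERM is optimal up to a logarithmic factor, and the remaining classes cannot be learned, see e.g.~\cite{BEHW}. The bounds of this model, however, are uniform in the distribution, and therefore need not describe the learning curve of any fixed data source.

The theory of \emph{universal learning} \cite{BHMvY} allows the constants in a rate to depend on the distribution. For realizable data and non-trivial classes, the optimal rate is then exponential if the class has no infinite Littlestone tree, linear if it has such a tree but no infinite VCL tree, and arbitrarily slow otherwise. The constant in the linear rate is governed by the VCL dimension \cite{BHMST}, and an agnostic theory has been developed in \cite{HM}. In particular, many classes of infinite VC dimension admit fast rates. The methods that achieve them are built from strategies for infinite games and majority votes, and their predictors usually do not belong to the class.

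It is natural to ask whether this departure from empirical risk minimization is necessary. Hanneke and Xu \cite{HX} determined the universal rates of the \emph{worst} ERM, see also \cite{HX2} for noisy data. They showed that it is arbitrarily slow exactly if the VC dimension is infinite, and they posed the analysis of the \emph{best} ERM as an open problem. That different ERMs may behave very differently is known from multiclass learning \cite{DSBS}. The classical way of selecting a good one is structural risk minimization, which applies to countable unions of VC classes and to targets inside the class \cite{BI}. In universal learning, neither condition needs to hold. To our knowledge, it was thus unknown whether the absence of an infinite VCL tree guarantees any rate at all for some ERM.

We first show that it does. For every measurable class on a Polish space without an infinite VCL tree we construct a deterministic ERM that learns at rate $\ln(n)/n$. If the VCL dimension $d$ is finite, its expected risk is at most $(c\,d\ln n+C)/n$, where $c$ is a universal constant and $C$ may depend on the distribution. For classes without an infinite Littlestone tree this gives the rate $1/n$. The construction has three steps. An ordinal-valued rank on the pointwise closure of the class singles out interpolating functions that generalize. A theorem of Bourgain, Fremlin, and Talagrand \cite{BFT} lets us reach such a function by a sequence from the class. Finally, a hold-out procedure decides how far to follow this sequence without giving up zero training error.

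We then describe the limits of these results. Simple examples show that all bounds above are attained up to constant factors. In addition, we give one explicit class whose best ERM is exponentially fast in G\"odel's constructible universe, but only linearly fast after a Cohen real has been added. The conditions on trees and sequences used in \cite{BHMvY,HX} are not affected by forcing, so no condition of this kind determines the exact rate of the best ERM.

Section \ref{sec:erm} introduces the setting, constructs the ERM, and states its learning rates. Section \ref{sec:limits} contains the negative results and a discussion. The proofs can be found in Appendices \ref{app:rank} to \ref{app:lower}. Appendix \ref{app:holdout} provides the hold-out bound, which does not depend on the rest of the construction.

\section{Empirical risk minimization revisited}\label{sec:erm}

In this section we recall the universal learning model and construct our ERM. Let $X$ be a Polish space and $Y:=\{0,1\}$. As in \cite{BHMvY}, we assume throughout that the non-empty class $\cH\subset Y^X$ is \emph{measurable}, that is, $\cH=\{h_\theta:\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $(\theta,x)\mapsto h_\theta(x)$. For a distribution $P$ on $X\times Y$, the \emph{risk} of a classifier $f$ is
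\[
\RP f:=P\bigl(\{(x,y):f(x)\neq y\}\bigr),
\]
and $P$ is \emph{realizable} if $\inf_{h\in\cH}\RP h=0$. The infimum need not be attained.

Given a data set $D=((x_1,y_1),\dots,(x_n,y_n))$ with $n\ge0$, we write
\[
[D]:=\{f\in Y^X: f(x_i)=y_i \text{ for all } i\}
\]
for the set of functions that \emph{interpolate} $D$. We call $D$ \emph{realizable} if $\cH\cap[D]\neq\emptyset$. Since a fixed $h$ interpolates $D\sim P^n$ with probability $(1-\RP h)^n$, data sets drawn from a realizable $P$ are almost surely realizable. We equip $Y^X$ with the product topology. It is compact, and the sets $[D]$ form a base of sets that are both open and closed.

\subsection{Universal Rates and Trees}

A \emph{learning method} is a map $D\mapsto h_D$ for which $(D,x)\mapsto h_D(x)$ is universally measurable. It is \emph{proper} if $h_D\in\cH$ for all $D$, and it is an \emph{ERM} if, in addition, $h_D$ minimizes the number of training errors over $\cH$. As in \cite{BHMvY,HX}, learning methods are thus deterministic.

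\begin{definition}[Universal Rate]
Let $R$ be a positive, eventually non-increasing function with $R(t)\to0$ for $t\to\infty$. A learning method \emph{learns $\cH$ at rate $R$} if for every realizable $P$ there are $C,c>0$ such that $\E_{D\sim P^n}\RP{h_D}\le C R(cn)$ for all sufficiently large $n$.
\end{definition}

For $x\in X^k$ and $y\in Y^k$ we denote the corresponding data set by $(x,y)$, and $D+D'$ stands for concatenation.

\begin{definition}[Infinite Trees]
Let $\kappa=(\kappa_k)_{k\ge1}$ be a sequence of positive integers. An \emph{infinite $\kappa$-tree} of $\cH$ assigns to all $k\ge1$ and $y_1\in Y^{\kappa_1},\dots,y_{k-1}\in Y^{\kappa_{k-1}}$ a tuple $x(y_1,\dots,y_{k-1})\in X^{\kappa_k}$ such that
\[
(x(\emptyset),y_1)+(x(y_1),y_2)+\dots+(x(y_1,\dots,y_{k-1}),y_k)
\]
is realizable for all $y_k\in Y^{\kappa_k}$. It is a \emph{Littlestone tree} if $\kappa_k=1$ for all $k$, and a \emph{VCL tree} if $\kappa_k=k$ for all $k$. The \emph{VCL dimension} $\VCL(\cH)$ is the supremum of all $d\geq 1$ for which $\cH$ has an infinite $(d,d,\dots)$-tree, where $\sup\emptyset:=0$.
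\end{definition}

These notions are taken from \cite{BHMvY,BHMST}. The VCL dimension never exceeds the VC dimension, it vanishes exactly if there is no infinite Littlestone tree, and if it is finite, there is no infinite VCL tree. The next example, which is essentially taken from \cite[Section 2]{BHMvY}, illustrates the role of tie-breaking.

\begin{example}[Good and bad tie-breaking]\label{ex:lists}
Let $X$ be the set of finite lists of real numbers, and for $t\in\mathbb R$ let $h_t(x):=1$ if and only if $t$ occurs in $x$. A single label $1$ leaves only finitely many hypotheses, so $\VCL(\cH)=0$. On the other hand, every infinite subclass has infinite VC dimension. Hence the worst ERM is arbitrarily slow \cite{HX}, and $\cH$ is not a countable union of VC classes.

If all labels are $0$, we would like to predict with the zero function. It does not belong to $\cH$, but it is the pointwise limit of $h_1,h_2,\dots$. Choosing the first $h_k$ for which $k$ exceeds all integers occurring in the data gives an expected risk of at most $1/(n+1)$.
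\end{example}

\subsection{Ranks and the Rank ERM}

For the remainder of this section we assume that $\cH$ has no infinite VCL tree, unless stated otherwise, and we write $d:=\VCL(\cH)\in\{0,1,\dots,\infty\}$. Our first goal is to find a general substitute for the zero function in Example \ref{ex:lists}.

For $K\subset Y^X$ and $\ell\ge1$, let $\Pi_K(\ell)$ be the largest number of label patterns that $K$ produces on $\ell$ points. We define
\[
w_m(\ell):=m\,\ell^{\min\{m,d\}},\qquad m\ge1,
\]
and call $K$ \emph{small} if $\Pi_K\le w_m$ for some $m$, and \emph{large} otherwise. For $d=0$ the small sets are the finite ones, and for $d=\infty$ they are the VC classes. Now let $K_0$ be the closure of $\cH$ in $Y^X$, and set
\[
K_{\alpha+1}:=\bigl\{g\in K_\alpha: K_\alpha\cap[D]\text{ is large for all $D$ with } g\in[D]\bigr\},
\qquad K_\lambda:=\bigcap_{\alpha<\lambda}K_\alpha
\]
for ordinals $\alpha$ and limit ordinals $\lambda$. This variant of the Cantor--Bendixson derivation gives a decreasing family of compact sets. We further write
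\[
A_\alpha:=\{D: K_\alpha\cap[D]\neq\emptyset\},
\]
so that $A_0$ consists of the realizable data sets.

\begin{proposition}[Ranks]\label{prop:rank}
The set $A_\alpha$ is analytic for every countable $\alpha$, and it is empty for some countable $\alpha$. For every realizable $D$ there is a largest ordinal $r(D)$ with $D\in A_{r(D)}$, and the set $K_{r(D)}\cap[D]$ is small.
\end{proposition}

We call $r(D)$ the \emph{rank} of $D$. The functions in $K_{r(D)}\cap[D]$ are those we would like to predict with. In general they do not belong to $\cH$, but the following result shows that one of them can be approached by a sequence from $\cH$.

\begin{theorem}[Existence of Approximating Sequences]\label{thm:select}
There is a universally measurable map $D\mapsto(\theta_k(D))_{k\ge1}\in\Theta^\N$ such that, for every realizable $D$, the functions $h_{\theta_k(D)}$ converge pointwise to some $g_D\in K_{r(D)}\cap[D]$.
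\end{theorem}

It remains to choose the index $k$. To this end, consider the \emph{settling time}
\[
\tau_D(x,y):=\inf\bigl\{k\ge1: h_{\theta_j(D)}(x)=y\text{ for all }j\ge k\bigr\}\in\N\cup\{\infty\},
\]
which is finite if and only if $g_D(x)=y$. In Example \ref{ex:lists} we took the largest settling time in the data. This is no longer justified, since the sequence now depends on $D$ and may settle much earlier on $D$ than on fresh samples. Ordinary sample splitting does not help either, because the result need not interpolate the held-out part. We therefore search for a part that can be held out without harm. For $I\subset\{1,\dots,n\}$, let $D\setminus I$ be the data set without the samples indexed by $I$, and call $I$ \emph{free} if $g_{D\setminus I}$ interpolates all of $D$.

\begin{definition}[Rank ERM]\label{def:erm}
Let $D$ be a realizable data set of size $n$. For each \emph{scale} $\ell\in\{1,2,4,\dots\}$ with $\ell\le n/4$ consider the three sets
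\[
\{1,\dots,\ell\},\qquad\{\ell+1,\dots,2\ell\},\qquad\{1,\dots,2\ell\}.
\]
Take the largest scale at which one of them is free, and let $I$ be the first free set at this scale. If there is no such scale, let $I:=\emptyset$. The \emph{rank ERM} returns
\[
h_D:=h_{\theta_k(D\setminus I)},\qquad\text{where}\qquad k:=\max\bigl\{1,\tau_{D\setminus I}(x_1,y_1),\dots,\tau_{D\setminus I}(x_n,y_n)\bigr\}.
\]
If $D$ is not realizable, this rule is applied to the first of its largest realizable subsamples.
\end{definition}

The chosen $I$ is always free, so $k$ is finite and $h_D\in\cH$ interpolates every realizable $D$. Moreover, analytic sets are universally measurable, and universal measurability is preserved under composition. Consequently, $D\mapsto h_D$ is indeed an ERM. We can now state our main result, which is proved in Appendix \ref{app:rates}.

\begin{theorem}[Learning Rates]\label{thm:main}
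There is a universal constant $c$ with the following property. Let $\cH$ be a measurable class without an infinite VCL tree and let $D\mapsto h_D$ be its rank ERM. Then for every realizable $P$ there are finite constants $C_P$ and $d_P\le\VCL(\cH)$ such that, for all $n\ge1$,
\[
\E_{D\sim P^n}\RP{h_D}\le\frac{c\,d_P\ln n+C_P}{n}.
\]
In particular, the rank ERM learns $\cH$ at rate $\ln(n)/n$. If $\cH$ has no infinite Littlestone tree, it learns $\cH$ at rate $1/n$.
\end{theorem}

If $\cH$ has an infinite VCL tree, then by \cite{BHMvY} every learning method has, for every $R'\to0$, a realizable distribution whose learning curve exceeds $C'R'(c'n)$ infinitely often for some $C',c'>0$. Choosing $R'(t):=R(\sqrt t)^{1/2}$ excludes any given rate $R$, and we obtain the following characterization.

\begin{corollary}\label{cor:char}
For every measurable class $\cH$ the following statements are equivalent:
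\begin{enumerate}
\item Some learning method learns $\cH$ at some rate.
\item Some ERM learns $\cH$ at some rate.
\item Some ERM learns $\cH$ at rate $\ln(n)/n$.
\item $\cH$ has no infinite VCL tree.
\end{enumerate}
\end{corollary}

Recall that the worst ERM has a rate only for classes of finite VC dimension. Corollary \ref{cor:char} shows that this restriction is entirely due to tie-breaking. Moreover, for classes with an infinite Littlestone tree no method is faster than $1/n$, see \cite{BHMvY}. Whenever the optimal rate is linear, the best ERM is therefore optimal up to a logarithmic factor, just as in the PAC model.

\section{Limits of tie-breaking}\label{sec:limits}

In this section we ask whether a more careful choice among the minimizers could give more. We first consider the bounds of Theorem \ref{thm:main} and then the exact rate of an individual class.

\subsection{Lower Bounds}

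The following theorem has one part for each of the three cases of \cite{BHMvY}. Its second part combines the coupon collector argument for proper PAC learning \cite{AO,BHMZ} with the usual technique for fixed distributions \cite{AL,BHMvY}.

\begin{theorem}[Sharpness]\label{thm:lower}
There are measurable classes with the following properties.
\begin{enumerate}
\item $\VCL(\cH)=0$, and every ERM has a realizable $P$ with $\E\RP{h_D}\ge\frac1{16n}$ for infinitely many $n$.
\item Given $d\ge1$, we have $\VCL(\cH)\le d$, and every proper method has a realizable $P$ with $\E\RP{h_D}\ge\frac{d\ln n}{40n}$ for infinitely many $n$.
\item Every proper method has a realizable $P$ with $\E\RP{h_D}=1$ for all $n$.
\end{enumerate}
\end{theorem}

\subsection{A Class with an Undecidable Rate}

Let $\cN:=\N^\N$ and let $L$ be G\"odel's constructible universe. The set $\cN\cap L$ is $\Sigma^1_2$ without parameters, see \cite[Chapter 25]{Jech}. In other words, there is an explicit closed set $B\subset\cN^3$ for which ZFC proves
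\begin{equation}\label{eq:L}
a\in L\quad\Longleftrightarrow\quad\text{there is a $w\in\cN$ with $(a,w,z)\notin B$ for all $z\in\cN$.}
\end{equation}

\begin{example}\label{ex:L}
Let $X$ be the disjoint union of $\cN$ and the set of finite lists of elements of $\cN^3$. For $(a,w,e)\in\cN^2\times Y$ we define $h_{a,w,e}$ as follows. On $\cN$ it equals $e\cdot\one_{\{a\}}$, and on a list it equals $1$ if and only if the list contains an element of $B$ of the form $(a,w,z)$. We denote the resulting measurable class by $\cH_L$.
\end{example}

\begin{theorem}[Undecidability]\label{thm:L}
The class $\cH_L$ has no infinite Littlestone tree, so its rank ERM learns at rate $1/n$. If $\cN\subset L$, then some ERM learns $\cH_L$ at rate $e^{-n}$. If $\cN\not\subset L$, then every ERM has a realizable $P$ with $\E\RP{h_D}\ge\frac1{16n}$ for infinitely many $n$.
\end{theorem}

The first alternative holds in $L$, and the second holds in its extension by a Cohen real. Hence ZFC, if consistent, does not decide the rate of the best ERM over $\cH_L$.

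\medskip\noindent
{\bf Discussion of results.} Let us describe what Theorems \ref{thm:main}, \ref{thm:lower}, and \ref{thm:L} say about the problem posed in \cite{HX}.

First, they determine the largest possible price of empirical risk minimization in each of the three cases of universal learning. An exponential rate may deteriorate to $1/n$, but not further. A linear rate may deteriorate to $\ln(n)/n$, but not further. Only for classes that admit no rate in the first place can consistency be lost.

Second, they explain why this description cannot be refined to an exact classification of the usual kind. The criteria in \cite{BHMvY,BHMST,HX} ask for a countable family of points and hypotheses that satisfies a Borel condition. They are thus $\Sigma^1_1$ statements about a code of the class. If the condition is required to hold for all choices of further points and hypotheses, the criterion is still $\Sigma^1_2$. By Shoenfield's theorem \cite[Chapter 25]{Jech}, forcing does not change the truth of such statements. By Theorem \ref{thm:L}, no Boolean combination of them can therefore be proved to characterize the existence of an exponentially fast ERM. Independence results for learning problems go back to \cite{BHMSY}, and undecidable arithmetical statements can be coded into hypothesis classes \cite{Caro}. What we need here is that the rate changes under forcing, although the class is Borel and the methods are measurable. Note that Theorem \ref{thm:L} concerns deterministic tie-breaking, and that it says nothing about the exact rate within the range from $1/n$ to $\ln(n)/n$.

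Third, the rank ERM only shows what tie-breaking can achieve statistically. It relies on transfinite induction and on a measurable selection, and we make no claim about its computability.

\appendix

\section{Ranks of data sets}\label{app:rank}

In this section we prove Proposition \ref{prop:rank}. We begin with two observations on small sets. Since $w_m+w_{m'}\le w_{m+m'}$, finite unions of small sets are small. Moreover,
\begin{equation}\label{eq:shatter}
\text{a large set shatters some $k$ points for every integer $1\le k\le d+1$.}
\end{equation}
Indeed, otherwise Sauer's lemma would give $\Pi_K(\ell)\le(\ell+1)^{k-1}\le w_{2^k}(\ell)$ for all $\ell$.

\begin{lemma}\label{lem:rec}
For every ordinal $\alpha$ and every data set $D$ the following statements are equivalent:
\begin{enumerate}
\item $D\in A_{\alpha+1}$.
\item $K_\alpha\cap[D]$ is large.
\item For every $m\ge1$ there are $\ell\ge1$, $x\in X^\ell$, and $E\subset Y^\ell$ with $|E|>w_m(\ell)$ such that $D+(x,y)\in A_\alpha$ for all $y\in E$.
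\end{enumerate}
In addition, $A_\lambda=\bigcap_{\alpha<\lambda}A_\alpha$ for limit ordinals $\lambda$.
\end{lemma}

\begin{proof}
The equivalence of \emph{ii)} and \emph{iii)}, as well as the implication from \emph{i)} to \emph{ii)}, follow from the definitions. If $D\notin A_{\alpha+1}$, then every point of the compact set $K_\alpha\cap[D]$ has a neighborhood whose intersection with $K_\alpha$ is small. Finitely many of them cover $K_\alpha\cap[D]$, which is therefore small. The last assertion also follows from compactness.
\end{proof}

The boundedness argument in the following proof parallels the one for ordinal game values in \cite{BHMvY}.

\begin{proof}[Proof of Proposition \ref{prop:rank}]
The set $A_0$ is the projection of a Borel set. Analytic sets are stable under projections, Borel preimages, and countable unions and intersections. Hence Lemma \ref{lem:rec} shows by induction that $A_\alpha$ is analytic for all countable $\alpha$.

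Set $\kappa_k:=d+1$ if $d<\infty$, and $\kappa_k:=k$ otherwise. In both cases $\cH$ has no infinite $\kappa$-tree. Let us assume that $K_\alpha\neq\emptyset$ for all countable $\alpha$. We call a linear order $\prec$ on $\N$ \emph{admissible} if there are tuples
\[
x(a_1,\dots,a_k;y_1,\dots,y_{k-1})\in X^{\kappa_k},\qquad k\ge1,\quad a_1\succ\dots\succ a_k,\quad y_j\in Y^{\kappa_j},
\]
such that all data sets
\begin{equation}\label{eq:branch}
(x(a_1),y_1)+\dots+(x(a_1,\dots,a_k;y_1,\dots,y_{k-1}),y_k)
\end{equation}
are realizable. This asks for countably many points satisfying countably many analytic conditions, so the admissible orders form an analytic set.

Every well-order is admissible. To see this, let $|a|$ be the order type of the predecessors of $a$. We choose the tuples by induction on $k$ such that \eqref{eq:branch} belongs to $A_{|a_k|}$. The data set $D$ formed by the first $k-1$ terms belongs to $A_{|a_k|+1}$, by our assumption if $k=1$ and by $|a_{k-1}|>|a_k|$ otherwise. By Lemma \ref{lem:rec} and \eqref{eq:shatter}, the set $K_{|a_k|}\cap[D]$ then shatters some $\kappa_k$ points, and these form the next tuple.

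The set of well-orders on $\N$ is not analytic, see \cite[Sections 27 and 32]{Kechris}. Hence some admissible order has an infinite descending sequence, and the tuples along it form an infinite $\kappa$-tree. This contradiction shows that $K_\alpha$, and thus $A_\alpha$, is empty for some countable $\alpha$.

Finally, for realizable $D$, Lemma \ref{lem:rec} shows that the least $\alpha$ with $D\notin A_\alpha$ is a successor $r(D)+1$, and that $K_{r(D)}\cap[D]$ is small.
\end{proof}

\section{Existence of approximating sequences}\label{app:select}

\subsection{Preparatory Lemmata}

Our first lemma is an instance of Rosenthal's dichotomy \cite{Ros,BFT}, which has also been applied to Glivenko--Cantelli classes \cite{vH}. It uses two results on real functions on a Polish space. By Baire's theorem \cite[Theorem 24.15]{Kechris}, a function is of the first Baire class if its restriction to every non-empty closed set has a point of continuity. By \cite[Theorem 3F]{BFT}, if the pointwise closure of a uniformly bounded set $C$ consists of functions of the first Baire class, then each of its elements is the pointwise limit of a sequence from $C$.

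\begin{lemma}\label{lem:seq}
Suppose that $\cH$ has no infinite VCL tree and let $C\subset\cH$ be countable. Then every function in the closure $\overline C\subset Y^X$ is the pointwise limit of a sequence from $C$.
\end{lemma}

\begin{proof}
After passing to a finer Polish topology on $X$, see \cite[Section 13]{Kechris}, we may assume that all $h\in C$ are continuous. It suffices to show that every $g\in\overline C$ is of the first Baire class. If not, there is a non-empty closed $F\subset X$ in which both $\{g=0\}$ and $\{g=1\}$ are dense.

We construct $h_1,h_2,\dots\in C$ and non-empty, relatively open sets $U_s\subset F$ indexed by finite binary strings, starting with $U_\emptyset:=F$. In step $m$ we pick, for all $s\in Y^{m-1}$ and $i\in Y$, a point $u_{si}\in U_s$ with $g(u_{si})=i$, and then an $h_m\in C$ that agrees with $g$ at these points. Let $U_{si}$ be a relatively open neighborhood of $u_{si}$ of diameter at most $2^{-m}$ on which $h_m=i$ and whose closure lies in $U_s$. By completeness, every binary sequence then equals $(h_m(x))_{m\ge1}$ for some $x\in X$.

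This yields an infinite VCL tree. Indeed, attach the index set $\N$ to the root. At a node that requires $k$ points and has the infinite index set $M$, split $M$ into infinite sets $M_y$, $y\in Y^k$. Choose $x_1,\dots,x_k$ with $h_m(x_i)=y_i$ for all $y$, $i$, and $m\in M_y$, and attach $M_y$ to the child $y$. Every finite branch is then realized by each $h_m$ whose index lies in its last set.
\end{proof}

To make a measurable choice, we need a countable amount of data that proves $g\in K_\alpha$. For each countable $\alpha>0$ we fix ordinals $\alpha_1\le\alpha_2\le\dots<\alpha$ with $\sup_m(\alpha_m+1)=\alpha$.

\begin{definition}[Certificate]
A \emph{$0$-certificate} for $g$ is a sequence $(\theta_k)\in\Theta^\N$ with $h_{\theta_k}\to g$ pointwise. For countable $\alpha>0$, an \emph{$\alpha$-certificate} for $g$ consists of such a sequence and, for every $m\ge1$, of
\begin{itemize}
\item a tuple $x^m\in X^{\ell_m}$ and a set $E_m\subset Y^{\ell_m}$ with $|E_m|>w_m(\ell_m)$, where $\ell_m\ge1$,
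\item for every $y\in E_m$, an $\alpha_m$-certificate for a function $g_{m,y}\in[(x^m,y)]$,
\end{itemize}
such that for all finite $Z\subset X$ we have
\begin{equation}\label{eq:density}
\limsup_{m\to\infty}\frac{|\{y\in E_m: g_{m,y}=g\text{ on }Z\}|}{|E_m|}>0.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cert}
Suppose that $\cH$ has no infinite VCL tree and let $\alpha$ be countable.
\begin{enumerate}
\item If $g$ has an $\alpha$-certificate, then $g\in K_\alpha$.
\item If $D\in A_\alpha$, then some $g\in[D]$ has an $\alpha$-certificate.
\item The pairs $(D,\gamma)$ in which $\gamma$ is an $\alpha$-certificate for a function in $[D]$ form a coanalytic subset $Q_\alpha$ of a Polish space.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\alpha$. For $\alpha=0$, part \emph{i)} is obvious and a constant sequence gives \emph{ii)}.

\emph{i)} Let $\beta<\alpha$ and $g\in[D]$. By \eqref{eq:density} there is a $\delta>0$ such that, for infinitely many $m$, more than $\delta w_m(\ell_m)$ of the functions $g_{m,y}$ belong to $[D]$. They have distinct patterns on $x^m$, and for large $m$ they belong to $K_{\alpha_m}\subset K_\beta$. Since $\delta w_m\ge w_{m'}$ for every fixed $m'$ and all large $m$, the set $K_\beta\cap[D]$ is large. As this holds for every neighborhood $[D]$ of $g$ and $K_\beta$ is closed, we obtain $g\in K_\beta$ and then $g\in K_{\beta+1}$. Finally, $K_\alpha=\bigcap_{\beta<\alpha}K_{\beta+1}$.

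\emph{ii)} Since $D\in A_{\alpha_m+1}$, Lemma \ref{lem:rec} and the induction hypothesis provide $x^m$, $E_m$, and $\alpha_m$-certificates for functions $g_{m,y}\in[D+(x^m,y)]$. Let $C$ be the countable set of hypotheses in their approximating sequences. The compact set $\overline C\cap[D]$ contains all $g_{m,y}$. If none of its elements satisfied \eqref{eq:density} for all $Z$, it could be covered by finitely many open sets, each containing a fraction of the $g_{m,y}$ that tends to zero for $m\to\infty$. This is impossible, because these fractions add up to at least one. So some $g\in\overline C\cap[D]$ satisfies \eqref{eq:density} for all $Z$, and Lemma \ref{lem:seq} supplies its approximating sequence.

\emph{iii)} We store a certificate in a countable product of Polish spaces, reserving one coordinate for each $m$ and each finite binary string $y$ and ignoring those with $y\notin E_m$. The value $\limsup_k h_{\theta_k}(x)$ is a Borel function of the sequence and of $x$. When all limits are written in this way, the requirements are: pointwise convergence and \eqref{eq:density}, which are Borel conditions quantified over all $x$ and all $Z$, respectively; countably many conditions that are coanalytic by induction; and countably many Borel conditions.
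\end{proof}

Coanalytic sets need not have universally measurable selections. They do if the existence of witnesses survives forcing. This follows from Kond\^o's theorem and from the measurability of absolutely $\Delta^1_2$ sets, which is due to Solovay and to Fenstad and Normann \cite{FN}. We recall the argument for the reader's convenience. For countable $X$ it is not needed, since there are only countably many data sets.

\begin{lemma}\label{lem:kondo}
Let $U$ and $V$ be Polish spaces, and let the analytic set $A\subset U$ and the coanalytic set $Q\subset U\times V$ be given by fixed codes. Assume that $A$ is the projection of $Q$, and that this remains true in every forcing extension. Then there is a universally measurable $\varphi:A\to V$ with $(u,\varphi(u))\in Q$ for all $u\in A$.
\end{lemma}

\begin{proof}
The Novikov--Kond\^o--Addison theorem \cite[4E.4]{Mosch} turns the code of $Q$ into a code of a coanalytic $Q^*\subset Q$ that is, provably in ZFC, the graph of a function $\varphi$ on the projection of $Q$. For a basic open set $O\subset V$, the set $\varphi^{-1}(O)$ and its complement are defined by the $\Sigma^1_2$ formulas
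\[
\exists v\,\bigl((u,v)\in Q^*\wedge v\in O\bigr)
\qquad\text{and}\qquad
u\notin A\ \vee\ \exists v\,\bigl((u,v)\in Q^*\wedge v\notin O\bigr).
\]
By assumption, they are complementary in every forcing extension.

Now let $\mu$ be a Borel probability measure on $U$. By reflection there is a countable transitive model $M$ of a sufficiently large fragment of ZFC that contains all codes, including one for $\mu$, and in which the measure algebra of $\mu$ forces the two formulas to be complementary. Then $\mu$-almost every $u$ is random over $M$. For such $u$, one of the formulas holds in $M[u]$, and by the upward absoluteness of $\Sigma^1_2$ formulas it is the one that is true. By the forcing theorem, the first formula holds in $M[u]$ exactly if $u$ belongs to a Borel set representing its Boolean value. Thus $\varphi^{-1}(O)$ differs from a Borel set by a $\mu$-null set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:select}}

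Fix a countable $\alpha$. By Lemma \ref{lem:cert}, the analytic set $A_\alpha$ is the projection of the coanalytic set $Q_\alpha$. Choose a real parameter that codes $X$, $\Theta$, the map $(\theta,x)\mapsto h_\theta(x)$, the number $d$, a well-order of type $\alpha+1$, and the sequences $(\beta_m)$ for $0<\beta\le\alpha$. The recursions in Lemma \ref{lem:rec} and in the definition of certificates give codes of $A_\alpha$ and $Q_\alpha$ in this parameter, and in every forcing extension these codes describe the sets obtained by the same recursions.

The existence of an infinite VCL tree is a $\Sigma^1_1$ statement about the parameter. By Mostowski's absoluteness theorem \cite[Chapter 25]{Jech}, the class therefore has no such tree in any forcing extension. Since Lemmas \ref{lem:rec}, \ref{lem:seq}, and \ref{lem:cert} use no other assumption, $A_\alpha$ is the projection of $Q_\alpha$ in each of these extensions. Lemma \ref{lem:kondo} thus gives a universally measurable map $\varphi_\alpha$ that assigns to each $D\in A_\alpha$ an $\alpha$-certificate for a function in $[D]$.

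For realizable $D$, let $(\theta_k(D))$ be the approximating sequence in $\varphi_{r(D)}(D)$, and use a fixed constant sequence for all other $D$. This map is universally measurable, because $r$ takes only countably many values and $\{r=\alpha\}=A_\alpha\setminus A_{\alpha+1}$. By Lemma \ref{lem:cert}, its limit satisfies $g_D\in K_{r(D)}\cap[D]$ for all realizable $D$. \qed

\section{Learning properties of the rank ERM}\label{app:rates}

We first show that the limits $g_D$ generalize. The reason is that a short block of the data already confines them to a small set.

\begin{lemma}\label{lem:limit}
For every realizable $P$ there are finite constants $C\ge1$ and $d_P\le d$ such that, for all $n\ge2$,
\[
\bigl(\E_{D\sim P^n}\RP{g_D}^2\bigr)^{1/2}\le\frac{6d_P\ln n+C}{n}.
\]
\end{lemma}

\begin{proof}
Let $\alpha$ be the least ordinal for which $P^b(r=\alpha)>0$ for some $b\ge1$, and fix such a $b$. Since $r$ takes countably many values, we have $r(D)\ge\alpha$ almost surely for every sample size.

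Given $m$, call a data set $B$ of size $b$ \emph{good} if $\Pi_{K_\alpha\cap[B]}\le w_m$. This is a coanalytic condition, since $A_\alpha$ is analytic. By Proposition \ref{prop:rank}, every $B$ of rank $\alpha$ is good for some $m$. We can thus fix an $m$ for which good data sets have probability $p>0$, and we set $d_P:=\min\{m,d\}$.

The first $\lfloor n/2\rfloor$ samples contain $\lfloor n/(2b)\rfloor$ disjoint blocks of size $b$. The event $G$ that one of these blocks is good satisfies
\begin{equation}\label{eq:good}
P^n(G^c)\le(1-p)^{\lfloor n/(2b)\rfloor}.
\end{equation}
Let us condition on the first $\lfloor n/2\rfloor$ samples and assume that they contain a good block $B$. Then, almost surely, $g_D$ belongs to the fixed set $K:=K_\alpha\cap[B]$ and interpolates the remaining $n':=\lceil n/2\rceil$ samples.

We now use symmetrization as in \cite{BEHW}. Let $t\ge8/n'$ and draw $n'$ further samples. If $\RP{g_D}>t$, then by Chebyshev's inequality $g_D$ makes at least $tn'/2$ errors on them with probability at least $1/2$. Consider the event that some $f\in K$ makes no error on the $n'$ original samples and at least $tn'/2$ errors on the new ones. It is analytic, because $K$ produces the pattern $y$ on the tuple $x$ if and only if $B+(x,y)\in A_\alpha$. Randomly swapping the $i$-th original and the $i$-th new sample for each $i$ bounds its probability by $w_m(2n')2^{-tn'/2}$. Consequently,
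\[
P^n\bigl(G\cap\{\RP{g_D}>t\}\bigr)\le2\,w_m(2n')\,2^{-tn'/2}.
\]
With $t_0:=\max\{8,\,2\log_2(2w_m(2n'))\}/n'$, the right-hand side is at most $2^{-sn'/2}$ for $t=t_0+s$ and $s\geq 0$. Integration shows that the $L_2$-norm of $\one_G\RP{g_D}$ is at most $t_0+5/n'$. Since $n/2\le n'\le n$ and $w_m(2n')\le m(2n)^{d_P}$, this is at most $(4d_P\log_2n+C')/n$ for a constant $C'$. Combining this bound with \eqref{eq:good} gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\ge4$, Lemma \ref{lem:limit} shows that $\e:=(12d_P\ln n+2C)/n$ satisfies the assumptions of Theorem \ref{thm:holdout} below. Hence $\E\RP{h_D}\le600\e$. The assertion follows with $c:=7200$ and $C_P:=1200C$, and for $n<4$ it is trivial.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Both linear lower bounds follow from the next lemma.

\begin{lemma}\label{lem:escape}
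Let $g\in Y^X$ be such that every countably supported distribution labeled by $g$ is realizable, and let $x_0\in X$. Assume that for every finite set of hypotheses that agree with $g$ at $x_0$ there is a point at which all of them differ from $g$. Then every ERM has a realizable $P$ with $\E\RP{h_D}\ge\frac1{16n}$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Let $x_1:=x_2:=x_0$. For $j\ge3$ set $n_j:=2^{j-2}$, and consider the finitely many data sets of size $n_j$ that are labeled by $g$, use only the points $x_0,\dots,x_{j-1}$, and contain $x_0$. Choose an $x_j$ at which all corresponding outputs of the ERM differ from $g$.

Let $P$ draw an index $j\ge0$ with probability $2^{-j-1}$ and return $(x_j,g(x_j))$. Among $n_j$ draws, an index of at least $j$ occurs with probability at most $1/4$, and the index $0$ is missing with probability at most $1/4$. In all other cases $\RP{h_D}\ge2^{-j-1}$. Hence $\E\RP{h_D}\ge2^{-j-2}=1/(16n_j)$.
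\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{i)} As in \cite{HX}, we consider the thresholds $h_t:=\one_{\{t,t+1,\dots\}}$, $t\in\N$, on $X:=\N$. A label $1$ leaves finitely many hypotheses, so there is no infinite Littlestone tree. Lemma \ref{lem:escape} applies with $g=0$.

\medskip\noindent
\emph{ii)} For integers $256\le n_1<n_2<\dots$ we set
\[
q_j:=\frac{\ln n_j}{8n_j},\qquad k_j:=\lceil\sqrt{n_j}\rceil+1,\qquad p_j:=d(k_j-1)q_j,
\]
and we let $n_j$ grow so quickly that $\sum_jp_j\le1$ and $n_j\sum_{l>j}p_l\le1/4$ for all $j$. Let $T$ be the tree of all finite sequences $(v_1,\dots,v_j)$ with $j\ge0$ and $v_l\in\{1,\dots,k_l\}$, and let $X$ consist of $d$ copies of $T$. A hypothesis $h_b$ is given by one infinite branch $b^i$ in each copy $i$, and it equals $1$ exactly on the nodes of these branches. If two nodes of the same copy can both be labeled $1$, then the label $1$ at the deeper node forces it at the other. Hence the VC dimension, and thus the VCL dimension, is at most $d$.

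The distribution $P_b$ puts mass $q_j$ and label $0$ on each of the $k_j-1$ siblings of $(b^i_1,\dots,b^i_j)$, for all $i$ and $j\geq 1$. The remaining mass is put on a root with label $1$. Then $h_b$ has risk zero. We draw all $b^i_j$ independently and uniformly, and then $D\sim P_b^{n_j}$.

Fix a copy $i$. Each of its siblings at level $j$ is missing from $D$ with probability $(1-q_j)^{n_j}\ge n_j^{-1/4}$, and these events are pairwise negatively correlated. The number of missing siblings thus has mean at least $n_j^{1/4}\ge4$ and variance at most its mean. By Chebyshev's inequality it vanishes with probability at most $1/4$. With probability at least $1/2$, therefore, some sibling is missing and $D$ contains no node of a level larger than $j$. In this case, given $D$ and $b^i_1,\dots,b^i_{j-1}$, the entry $b^i_j$ is uniformly distributed on at least two values. Consequently, the $i$-th branch of $h_D$ has a wrong $j$-th entry with probability at least $1/4$. If so, it leaves $b^i$ at a level $l\le j$ and misclassifies a node of mass $q_l\ge q_j$.

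Let $Z_j\in[0,1]$ be the fraction of copies with a wrong $j$-th entry. We have shown $\E Z_j\ge1/4$ and $\mathcal R_{P_b}(h_D)\ge dq_jZ_j$. By Fatou's lemma, $\E\limsup_j\E(Z_j\,|\,b)\ge1/4$. Hence there is a $b$ with $\E(Z_j\,|\,b)\ge1/5$ for infinitely many $j$, and $P_b$ has the desired property.

\medskip\noindent
\emph{iii)} Let $X:=Y^\N\times Y^\N$ and let $\Theta$ be the compact space of all maps from the finite binary strings to $Y$. For $u\in Y^\N$ we write $v_\theta(u):=(\theta(u_1,\dots,u_k))_{k\ge1}$, and we let $h_\theta$ be the indicator function of the graph of $v_\theta$. The realizable distribution $P_\theta$ draws $u$ uniformly and returns $(u,v_\theta(u))$ with label $1$.

Now draw $\theta$ uniformly. Almost surely, a test input $u$ shares only finitely many initial segments with the inputs in $D$. Given $D$ and $u$, the distribution of $v_\theta(u)$ thus has no atoms. Since $h_D(u,v)=1$ for exactly one $v$, the test sample is almost surely misclassified. For almost every $\theta$ we therefore have $\E\mathcal R_{P_\theta}(h_D)=1$ for all $n$. \qed

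\subsection{Proof of Theorem \ref{thm:L}}

A list of length $s$ is labeled $1$ by at most $2s$ hypotheses, and all hypotheses that label a given $a\in\cN$ by $1$ agree on $\cN$. On the all-ones branch of a Littlestone tree, one of the first two nodes is therefore a list, and only finitely many hypotheses remain afterwards. So there is no infinite Littlestone tree.

\medskip\noindent
{\bf The case $\cN\subset L$.} By \eqref{eq:L}, the class contains the zero function and $\one_{\{a\}}$ for all $a\in\cN$. We define an ERM on realizable data sets and extend it as in Definition \ref{def:erm}. If there is no label $1$, it returns the zero function. If the label $1$ occurs only at a point $a\in\cN$, it returns $\one_{\{a\}}$. Otherwise it takes the first list with label $1$ and returns the first interpolating hypothesis among the finitely many that label this list by $1$. This rule is Borel.

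Let $P$ be realizable, and assume first that lists with label $1$ have positive probability. Then there are $s,\delta>0$ such that, with some probability $p>0$, a sample is a list of length at most $s$ with label $1$ for which all hypotheses that classify it correctly have risk in $\{0\}\cup[\delta,1]$. Looking for such a sample in the first half of $D$ and using the second half to eliminate the hypotheses of positive risk, we find
\[
\E\RP{h_D}\le(1-p)^{\lfloor n/2\rfloor}+2s(1-\delta)^{\lceil n/2\rceil}.
\]
Now assume that lists with label $1$ have probability zero. If the label $1$ almost surely does not occur, the output has risk zero. Otherwise, since pairs of samples are almost surely realizable, there is an $a\in\cN$ with $P(\{(a,1)\})>0$ and $\RP{\one_{\{a\}}}=0$. The ERM returns this function as soon as $(a,1)$ has been observed. In all cases the expected risk decays exponentially.

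\medskip\noindent
{\bf The case $\cN\not\subset L$.} We fix an $a\in\cN\setminus L$ and apply Lemma \ref{lem:escape} with $g:=\one_{\{a\}}$ and $x_0:=a$. The lists in the support of a countably supported distribution labeled by $g$ mention only countably many $w$, and $h_{a,w,1}$ has risk zero for every other $w$. Hence the distribution is realizable. Moreover, the hypotheses that agree with $g$ at $a$ are the $h_{a,w,1}$. By \eqref{eq:L}, for any $w_1,\dots,w_k$ there are $z_1,\dots,z_k$ with $(a,w_i,z_i)\in B$. The list of these triples is labeled $1$ by all $h_{a,w_i,1}$ and $0$ by $g$, so the assumptions of Lemma \ref{lem:escape} are satisfied. \qed

\section{A generic hold-out bound for interpolating methods}\label{app:holdout}

In this section we show that replacing an interpolating limit by an interpolating member of its approximating sequence costs only a constant factor. Neither ranks nor any capacity assumption are used.

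\begin{theorem}\label{thm:holdout}
Let $D\mapsto(\theta_k(D))_{k\ge1}$ be a universally measurable map such that, for realizable $D$, the functions $h_{\theta_k(D)}$ converge pointwise to some $g_D\in[D]$. Let $h_D$ be constructed from this map as in Definition \ref{def:erm}. Moreover, let $P$ be realizable, $n\ge4$, and $\e\ge2/n$, and assume that
\[
\E_{D\sim P^m}\RP{g_D}^2\le\e^2\qquad\text{for all } n/2\le m\le n.
\]
Then we have $\E_{D\sim P^n}\RP{h_D}\le600\,\e$.
\end{theorem}

\begin{proof}
For a scale $\ell$, let $F_\ell$ be the event that none of its three sets is free.

\medskip\noindent
{\bf Bounding the probability of $F_\ell$.} Denote the three sets by $I_1$, $I_2$, and $I_1\cup I_2$, and let $E_j$ be the event that $g_{D\setminus(I_1\cup I_2)}$ misclassifies a sample indexed by $I_j$. Then $P^n(E_j)\le\ell\e$, and
\[
F_\ell\subset\bigl(E_1\cap\{I_2\text{ is not free}\}\bigr)\cup\bigl(E_2\cap\{I_1\text{ is not free}\}\bigr).
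\]
The event $E_1$ depends only on $D\setminus I_2$. Given $D\setminus I_2$, the set $I_2$ fails to be free with probability at most $\ell\,\RP{g_{D\setminus I_2}}$. The Cauchy--Schwarz inequality thus yields
\[
P^n\bigl(E_1\cap\{I_2\text{ is not free}\}\bigr)\le\ell\,\E\bigl(\one_{E_1}\RP{g_{D\setminus I_2}}\bigr)\le(\ell\e)^{3/2}.
\]
The same holds with the indices exchanged, and hence
\begin{equation}\label{eq:F}
P^n(F_\ell)\le2(\ell\e)^{3/2}.
\end{equation}

\medskip\noindent
{\bf Bounding the risk for a fixed set.} Let $I$ be one of the sets at scale $\ell$. We condition on $D\setminus I$, write $\tau:=\tau_{D\setminus I}$ and $G(k):=P(\tau>k)$ for $k\in\N\cup\{\infty\}$, and define
\[
W_I:=G\Bigl(\max_{i\in I}\tau(x_i,y_i)\Bigr).
\]
If $I$ is the set chosen in Definition \ref{def:erm} and $h_D(x)\neq y$, then $\tau(x,y)$ exceeds the index $k$ chosen there. In this case we therefore have $\RP{h_D}\le W_I$.

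For $t\in(0,1)$, the set $\{k:G(k)>t\}$ is an initial segment of $\N$, and $\tau$ falls into it with probability at most $1-t$. The samples indexed by $I$ are independent of $D\setminus I$, and $W_I>t$ requires all their settling times to fall into this segment. Hence $P^n(W_I>t)\le e^{-\ell t}$, which gives
\begin{equation}\label{eq:W}
(\E W_I^4)^{1/4}\le24^{1/4}/\ell\le3/\ell.
\end{equation}

\medskip\noindent
{\bf Summing over the scales.} Let $S_\ell$ be the event that the scale $\ell$ is chosen, and write $u_\ell:=4\ell\e$. The largest scale exceeds $n/8$ and thus satisfies $u_\ell>1$. For all other scales we have $S_\ell\subset F_{2\ell}$. In both cases we obtain, using \eqref{eq:F},
\[
P^n(S_\ell)\le\min\{1,u_\ell^{3/2}\}.
\]
If no scale is chosen, then $F_1$ occurs, and $P^n(F_1)\le\min\{1,2\e^{3/2}\}\le2\e$. By H\"older's inequality and \eqref{eq:W}, applied to the three sets of each scale, we conclude that
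\[
\E\RP{h_D}\le2\e+\sum_\ell\frac9\ell\,P^n(S_\ell)^{3/4}
\le2\e+36\,\e\sum_\ell\min\bigl\{u_\ell^{-1},u_\ell^{1/8}\bigr\}.
\]
The numbers $u_\ell$ form a geometric progression with ratio $2$, so the last sum is at most $2+(1-2^{-1/8})^{-1}<15$. This proves the assertion.
\end{proof}

\end{document}
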